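# Learning All Causal Effects from Polynomially Many Interventional Samples, without Faithfulness or Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data are often abundant while interventional samples are scarce. Existing guarantees for this regime depend on a gap between candidate graphs, which can be arbitrarily small, or grow exponentially with the in-degree. We show that neither restriction is needed. Consider any causally sufficient model on $n$ discrete variables whose conditional probabilities are at least $\alpha$. Given its observational distribution, $O(n^4\log n/(\alpha\varepsilon^2))$ adaptively chosen interventional samples suffice to learn all of its interventional distributions within total variation $\varepsilon$. The graph may be complete, and faithfulness may fail. The proof rests on one inequality: if no intervention has large expected information gain, then the posterior over causal orders agrees on all interventions simultaneously. This also gives a finite-sample guarantee and a stopping rule for greedy Bayesian design. When data are counted in measured values, the bound is optimal up to the factor $\log n$. When they are counted in samples, we prove a lower bound of order $n^3/(\alpha\varepsilon^2)$. Adaptivity is essential: with $r$ rounds, $2^{\Omega(n/r)}/n$ samples can be necessary.

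## 1 Introduction

An observational distribution is usually compatible with many causal graphs, and these graphs predict different effects of interventions. Experiments decide among them, but experimental samples are expensive. Zhou, Elahi and Kocaoglu (2024) study this situation by giving the learner the observational distribution and charging for each interventional sample. Their algorithm intervenes on a separating system and tracks a posterior over the orientations of each cut.

Their guarantee assumes faithfulness and scales as $1/D^2$, where $D$ is the smallest KL divergence between two orientations of a cut. Faithfulness gives no lower bound on $D$, and nearly unfaithful distributions are common in dense graphs (Uhler et al., 2013). The authors list dense graphs and the removal of faithfulness as future directions. Behind both lies a basic question: *once the observational distribution is known, does a polynomial number of interventional samples always suffice to learn the causal model?*

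Arbitrarily weak edges cannot be oriented, so the goal must be to predict every intervention to accuracy $\varepsilon$. Without the observational distribution, this takes exponentially many samples. For example, a variable with $n-1$ fair binary parents may be biased at a single unknown parent configuration.

With the observational distribution, at most $n!$ candidates remain, one for each causal order. This count does not answer the question. There are exponentially many interventions, and each candidate might deviate from the rest only under an intervention of its own. Every experiment would then be almost useless. We prove that factorizations of a common distribution cannot behave in this way. Our contributions are as follows.

- **An information inequality.** For every distribution over candidate orders, the mean squared worst-case disagreement between two random candidates is at most $O(n^3/\alpha)$ times the best expected information gain (Theorem 5.3).
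- **Polynomial sample complexity.** Greedy Bayesian design therefore learns all interventional distributions from $O(n^4\log n/(\alpha\varepsilon^2))$ samples under any prior. The same rate is attainable in the worst case (Theorem 5.4 and Corollary 5.5). The bound also holds for the total number of measured values.
- **Optimality.** Every learner needs $\Omega(n^4/(\alpha\varepsilon^2))$ measured values, and hence $\Omega(n^3/(\alpha\varepsilon^2))$ samples (Theorem 6.1).
- **An exponential adaptivity gap.** Non-adaptive designs, including those built on separating systems, can require $2^{\Omega(n)}$ samples even under faithfulness. Polynomial sample size requires $\Omega(n/\log n)$ rounds (Theorem 6.2).

**Outline of the paper:** Sections 2 and 3 cover earlier work and notation. Section 4 sets up the candidates and the design criterion. Section 5 gives the algorithm and its analysis, and Section 6 the lower bounds. Section 7 applies the results to exact graph recovery, and Section 8 discusses limitations. All proofs are in the supplemental material.

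## 2 Related Works

**Ideal experiments.** Much of the literature counts experiments and assumes that each reveals its distribution exactly. Non-adaptive designs then correspond to separating systems (Hyttinen et al., 2013; Shanmugam et al., 2015). Choo et al. (2022) characterize the cost of verifying a graph through its covered edges, and Choo and Shiragur (2023) trade experiments against rounds. In this model, one round of $n$ single-variable experiments always suffices. Theorem 6.2 shows that counting samples changes the role of adaptivity.

**Finite samples.** Greenewald et al. (2019) treat trees. Elahi et al. (2024) and Zhou et al. (2024) treat general graphs with a known, faithful observational distribution, and their bounds depend on divergences between candidates. Xu and Chen (2026) study linear Gaussian models with edge weights bounded away from zero. Mazaheri et al. (2026) weaken faithfulness by using large interventions and an oracle for changes in distribution. Khanzadeh et al. (2026) eliminate candidates until no admissible intervention separates any two survivors.

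Our loss is that of Acharya et al. (2018). They allow confounders and do not assume that the observational distribution is given. Their learner, however, needs the graph, and their bounds are exponential in the in-degree. To our knowledge, no earlier polynomial bound is free of both a gap and a degree bound.

**Bayesian design.** Choosing experiments by expected information gain goes back to Lindley (1956) and is widely used in causal discovery (Murphy, 2001; Agrawal et al., 2019; Toth et al., 2022). Posteriors over orders were developed by Friedman and Koller (2003). Bounding a loss by information gain and summing the entropy decrements is the method of Russo and Van Roy (2016). Foster et al. (2021) develop a worst-case theory of this kind using minimax duality, and Chen et al. (2022) extend it to estimation under all policies. We use these reductions in their standard form. The new ingredient in our upper bound is Theorem 5.3.

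## 3 Preliminaries

Let $n\ge2$. Each variable $X_k$, $k\in[n]$, takes values in a finite set $\Sigma_k$ of size at least two. Write $\mathcal X=\prod_k\Sigma_k$, and let $(s,x_{-k})$ denote $x$ with its $k$th coordinate replaced by $s$. Logarithms are natural.

The true model is a causal Bayesian network on an unknown DAG $\mathcal D^*$, without latent confounders. Its observational distribution is $P$. An intervention $a=do(X_S=x_S)$ leaves the variables outside $S$ *free* and produces the distribution

$$P_a(y)=\prod_{k\notin S}P(y_k\mid y_{\mathsf{pa}(k)}),\qquad y_S=x_S .$$

The learner may perform any intervention.

**Assumption 3.1.** The learner knows $P$ and a number $\alpha>0$ such that $P(x_k\mid x_{\mathsf{pa}(k)})\ge\alpha$ for all $k$ and $x$, with parents taken in $\mathcal D^*$.

This condition concerns only the true conditional probability tables. Joint probabilities may be exponentially small.

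**Definition 3.2 (Interventional distance; Acharya et al., 2018).** The distance $d$ between two causal models is the maximum, over all interventions, of the total variation distance between their interventional distributions. An output is *$\varepsilon$-accurate* if it is within distance $\varepsilon$ of the true model.

**Definition 3.3 (Cost).** A *sample* is one draw from some $P_a$. A *measurement* is the value of one free variable in a sample. We set $\mathrm{cost}(a)=1$ when counting samples and $\mathrm{cost}(a)=n-|S|$ when counting measurements.

All our upper bounds hold under both conventions.

## 4 Algorithm Initializations

### 4.1 Candidate Orders

Each order $\pi$ of $[n]$ defines mechanisms and interventional distributions by

$$f_k^\pi(x)=P\big(x_k\mid (x_i)_{i<_\pi k}\big),\qquad P^\pi_a(y)=\prod_{k\notin S}f^\pi_k(y)\quad(y_S=x_S).$$

The corresponding DAG has an edge $i\to k$, for $i\neq k$, whenever $f_k^\pi$ depends on $x_i$. Every order satisfies $\prod_kf_k^\pi=P$.

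Let $\mathcal H$ be the set of orders whose mechanisms are everywhere at least $\alpha$. Every topological order of $\mathcal D^*$ belongs to $\mathcal H$ and reproduces the true interventional distributions. This uses only the Markov property.

### 4.2 Information Rate

For a distribution $\mu$ on $\mathcal H$, define

$$\bar P_a=\mathbb E_{\pi\sim\mu}P_a^\pi,\qquad I_\mu(a)=\mathbb E_{\pi\sim\mu}D_{KL}(P_a^\pi\,\|\,\bar P_a),\qquad \iota(\mu)=\max_a\frac{I_\mu(a)}{\mathrm{cost}(a)} .$$

The maximum is over interventions with at least one free variable. The quantity $I_\mu(a)$ is the expected information gain of one sample from $a$.

## 5 Algorithm Design and Analysis

A small rate $\iota(\mu)$ says that, for each fixed intervention, most candidates agree. We need the quantifiers in the other order: most candidates should agree on all interventions. To prove this, we compare each candidate with the normalized geometric mean of the mechanisms,

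$$h_k(x)=\frac{\exp\mathbb E_{\pi\sim\mu}\log f_k^\pi(x)}{\sum_s\exp\mathbb E_{\pi\sim\mu}\log f_k^\pi(s,x_{-k})}.$$

Let $p_{ki}=\mu\{\pi:k<_\pi i\}$. For $\sigma$ in the support of $\mu$, put

$$\eta^2=\frac{4\iota(\mu)}{\alpha},\qquad R(\sigma)=\sum_{k<_\sigma i}\frac1{p_{ki}},\qquad \gamma(\sigma)=n\eta^2R(\sigma).$$

The first lemma says that a candidate can be far from the mean only if its pairwise comparisons are improbable.

**Lemma 5.1.** If $\gamma(\sigma)\le1/40$, then

$$\sum_{j=1}^n\|\log f_j^\sigma-\log h_j\|_\infty^2\le3900\,\gamma(\sigma).$$

The second lemma passes from mechanisms to interventions, even when the two orders differ.

**Lemma 5.2.** For all orders $\sigma$ and $\sigma'$,

$$d(\sigma,\sigma')^2\le\frac94\sum_{j=1}^n\|\log f_j^\sigma-\log f_j^{\sigma'}\|_\infty^2 .$$

Since $\mathbb E_{\sigma\sim\mu}R(\sigma)\le n^2$ for every $\mu$, the lemmas give the main inequality.

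**Theorem 5.3 (Information inequality).** Let $C_0=140400$. For every $P$ and every distribution $\mu$ on $\mathcal H$, independent draws $\sigma,\sigma'\sim\mu$ satisfy

$$\mathbb E\Big[\max_a\mathrm{TV}(P_a^\sigma,P_a^{\sigma'})^2\Big]\le\frac{C_0\,n^3}{\alpha}\,\iota(\mu).$$

A learner can therefore stop as soon as no single experiment is informative enough.

> **Algorithm 1: Greedy Bayesian learning of all causal effects**
>
> **Data:** $P$, $\alpha$, an accuracy $\varepsilon$, and a prior $\mu_0$ on $\mathcal H$.
>
> **Result:** an order $\hat\sigma$ and its causal model.
>
> 1. Set $\mu\leftarrow\mu_0$ and $\lambda\leftarrow\alpha\varepsilon^2/(C_0n^3)$.
> 2. While $\iota(\mu)>\lambda$:
>    - choose $a$ maximizing $I_\mu(a)/\mathrm{cost}(a)$;
>    - draw one sample $y$ under $a$;
>    - update $\mu(\pi)\leftarrow\mu(\pi)P_a^\pi(y)/\bar P_a(y)$.
> 3. Return $\hat\sigma\sim\mu$.

**Theorem 5.4.** Let the true order $\sigma^*$ be drawn from any prior $\mu_0$ on $\mathcal H$, with entropy $H(\mu_0)$. Algorithm 1 halts almost surely, and its expected total cost is at most

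$$\frac{C_0\,n^3H(\mu_0)}{\alpha\varepsilon^2}\le\frac{C_0\,n^4\log n}{\alpha\varepsilon^2}.$$

Its output satisfies $\mathbb E[d(\hat\sigma,\sigma^*)^2\mid\text{data}]\le\varepsilon^2$.

Because the prior is arbitrary, duality gives a guarantee for each individual model.

**Corollary 5.5.** Under Assumption 3.1, there is an adaptive learner that is $\varepsilon$-accurate with probability at least $1-\delta$ for every true model, and never uses more than

$$O\!\left(\frac{n^4\log n}{\alpha\varepsilon^2}\log\frac2\delta\right)$$

measurements. In particular, it uses at most this many samples. If the true model is known to come from a subset $\mathcal H_0\subseteq\mathcal H$, then $n^4\log n$ can be replaced by $n^3\log|\mathcal H_0|$.

## 6 Lower Bounds

In this section the learner knows $P$, may be randomized, and may output any causal model. It *succeeds* if it is $\varepsilon$-accurate with probability at least $2/3$ for every true order in $\mathcal H$. Budgets refer to the worst-case run.

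In both theorems, $P$ can be chosen to have no conditional independences. It is then faithful to the true graph, which is complete.

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$, all $e^{-cn}\le\alpha\le1/8$ and all $0<\varepsilon\le c$, there is a distribution $P$ on $n$ binary variables for which every successful learner needs at least $cn^4/(\alpha\varepsilon^2)$ measurements. Consequently, it needs at least $cn^3/(\alpha\varepsilon^2)$ samples.

Thus the optimal number of measurements is determined jointly in $n$, $\alpha$ and $\varepsilon$, up to a factor $\log n$. Taking $\alpha=e^{-cn}$ shows that a polynomial bound requires a quantitative positivity assumption.

Algorithm 1 is sequential and may intervene on many variables at once. Both features are necessary.

**Theorem 6.2.** Let $n=3m+1$, $\alpha=1/5$ and $\varepsilon<1/8$. There is a distribution $P$ on $n$ binary variables such that:

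1. every successful learner that chooses its interventions in $r$ batches needs at least $2^{(m-1)/r}/(m+1)$ samples;
2. every successful learner that intervenes on at most $k$ variables at a time needs at least $2^{m-k-1}/5$ samples.

## 7 Case Study

We return to the exact recovery problem of Zhou et al. (2024). Suppose that $P$ is faithful to $\mathcal D^*$, so that the Markov equivalence class $[\mathcal D^*]$ is known. Suppose also that this class has more than one member.

An edge $u\to v$ is *covered* if $\mathsf{pa}(v)=\mathsf{pa}(u)\cup\{u\}$. Its *strength* is the largest total variation change in $P(X_v=\cdot\mid x_{\mathsf{pa}(v)})$ caused by changing $x_u$ alone. Let $\Delta>0$ be the smallest strength of a covered edge of $\mathcal D^*$.

**Corollary 7.1.** Under Assumption 3.1, and given $\Delta$, one can recover $\mathcal D^*$ with probability at least $1-\delta$ from

$$O\!\left(\frac{n^3\log|[\mathcal D^*]|}{\alpha\Delta^2}\log\frac2\delta\right)$$

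samples. Conversely, for every such instance, some member of $[\mathcal D^*]$ takes $\Omega(\alpha^2/\Delta^2)$ samples to distinguish from $\mathcal D^*$.

Up to a polynomial in $n$ and $1/\alpha$, the cost of exact recovery is therefore set by the weakest covered edge of the true graph. All other edges may be arbitrarily weak, and incorrect candidates may be arbitrarily close to one another.

## 8 Conclusion

Under positivity and causal sufficiency, knowing the observational distribution reduces the interventional cost of learning a causal model from exponential to polynomial. This requires neither faithfulness nor sparsity, but it does require adaptive design.

Some limitations remain. The number of measurements is determined up to $\log n$, but the sample bounds differ by a factor $n\log n$, and we have not closed this gap. Each iteration of Algorithm 1 takes time polynomial in the size of the table of $P$, which is exponential in $n$ (Appendix G). The worst-case learner comes from duality and is not claimed to be efficient. The constants are not optimized, and we do not treat variables that cannot be intervened on.

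# Supplemental Material

## A Proof of Lemma 5.1

Write $\ell_k^\pi=\log f_k^\pi$ and $\bar\ell_k=\mathbb E_{\pi\sim\mu}\ell_k^\pi$. All candidates factorize the same distribution, so

$$\sum_k\bar\ell_k=\log P. \tag{1}$$

Let $\|\cdot\|_\mu$ denote the $L^2$ norm over $\pi\sim\mu$. Abbreviate $\iota=\iota(\mu)$ and $\gamma=\gamma(\sigma)\le1/40$. Since $R(\sigma)\ge\binom n2\ge n^2/4$, we have

$$n^3\eta^2\le4\gamma,\qquad n\eta\le1/4. \tag{2}$$

### Step 1: Agreement at a fixed configuration

Define

$$\xi_k^\pi(x)=\max_s|\ell_k^\pi(s,x_{-k})-\bar\ell_k(s,x_{-k})|,\qquad \Xi^\pi(x)=\sum_k\xi_k^\pi(x).$$

The intervention $do(X_{-k}=x_{-k})$ has cost one and outcome distribution $q^\pi(s)=f_k^\pi(s,x_{-k})$. Let $\bar q=\mathbb E_\pi q^\pi$.

For $u,v\ge\alpha$ we have $|\log u-\log v|\le2|\sqrt u-\sqrt v|/\sqrt\alpha$. A variance is at most the mean squared deviation from any constant. Therefore

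$$\|\xi_k^\pi(x)\|_\mu^2\le\sum_s\mathrm{Var}_\pi\big(\log q^\pi(s)\big)\le\frac4\alpha\,\mathbb E_\pi\sum_s\Big(\sqrt{q^\pi(s)}-\sqrt{\bar q(s)}\Big)^2\le\frac4\alpha\,\mathbb E_\pi D_{KL}(q^\pi\|\bar q).$$

The last expression is at most $\eta^2$, so

$$\|\xi_k^\pi(x)\|_\mu\le\eta,\qquad\|\Xi^\pi(x)\|_\mu\le n\eta. \tag{3}$$

By Minkowski's inequality, these bounds persist when $x$ is averaged over any distribution that does not depend on $\pi$.

Every intervention has $I_\mu(a)\le n\iota$. Pinsker's and Jensen's inequalities give $\mathbb E_\pi\mathrm{TV}(P_a^\pi,\bar P_a)\le\sqrt{n\iota/2}\le n\eta$. Replacing $P_a^\pi$ by $\bar P_a$ and applying (3) yields

$$\mathbb E_\pi\,\mathbb E_{y\sim P_a^\pi}\min\{1,\Xi^\pi(y)\}\le2n\eta. \tag{4}$$

### Step 2: The mean mechanisms depend little on later variables

Fix $k$ and let $B=\{i:k<_\sigma i\}$. Let $o_k$ be the maximum of $|\bar\ell_k(x)-\bar\ell_k(x')|$ over pairs $x,x'$ that agree outside $B$. We claim that

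$$o_k^2\le10\,\eta^2\sum_{i\in B}\frac1{p_{ki}}. \tag{5}$$

Fix such a pair and $t\in(0,1)$. Take independent Bernoulli$(t)$ variables $\zeta_i$ for $i\in B$. Obtain $X^t$ from $x'$ by changing coordinate $i$ to $x_i$ whenever $\zeta_i=1$. The variables $e_i=(\zeta_i-t)/\sqrt{t(1-t)}$ are orthonormal.

Put $g(t)=\mathbb E\,\bar\ell_k(X^t)$ and $b_i=\mathbb E[\bar\ell_k(X^t)e_i]$. Differentiating the product measure, as in the Margulis–Russo formula, gives

$$g'(t)=\frac{\sum_{i\in B}b_i}{\sqrt{t(1-t)}}.$$

If $k<_\pi i$, then $\ell_k^\pi$ does not depend on coordinate $i$, so $\mathbb E[\ell_k^\pi(X^t)e_i]=0$. Bessel's inequality applied to $\bar\ell_k-\ell_k^\pi$ gives

$$\sum_{i\in B:\,k<_\pi i}b_i^2\le\mathbb E\,\xi_k^\pi(X^t)^2 .$$

Averaging over $\pi$ and using (3), we obtain $\sum_{i\in B}p_{ki}b_i^2\le\eta^2$. By Cauchy–Schwarz, $|\sum_ib_i|\le\eta(\sum_{i\in B}1/p_{ki})^{1/2}$. Integrating $g'$ proves (5), because $\int_0^1(t(1-t))^{-1/2}dt<\sqrt{10}$.

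Summing (5) over $k$ gives

$$\sum_ko_k^2\le\frac{10\gamma}n\le\frac1{4n},\qquad\sum_ko_k\le\frac12. \tag{6}$$

### Step 3: A coupling of all candidates

We use correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). Give each variable $k$ an independent infinite sequence of independent uniform points $(s,u)\in\Sigma_k\times[0,1]$. For a distribution $q$ on $\Sigma_k$, let $\mathrm{sel}_k(q)$ be the value $s$ of the first point with $u<q(s)$. It has law $q$.

Suppose that $\|\log q-\log q'\|_\infty\le D$. Considering the first point below $\max\{q,q'\}$ shows that

$$\Pr[\mathrm{sel}_k(q)=\mathrm{sel}_k(q')=s]\ge\frac{\min\{q(s),q'(s)\}}{\sum_{s'}\max\{q(s'),q'(s')\}}\ge q'(s)e^{-2D}. \tag{7}$$

For every order $\pi$ and intervention $a$, generate $Y_a^\pi\sim P_a^\pi$ by applying these same selectors in the order $\pi$. For $y$ consistent with $a$, the event $Y_a^\pi=y$ holds exactly when

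$$\mathrm{sel}_k\big(f_k^\pi(\cdot,y_{-k})\big)=y_k\quad\text{for every free }k.$$

For fixed $y$, these conditions are independent across $k$. Hence (7) gives, for any two orders,

$$\Pr[Y_a^\pi=Y_a^{\pi'}=y]\ge P_a^{\pi'}(y)\exp\big(-2\Xi^\pi(y)-2\Xi^{\pi'}(y)\big). \tag{8}$$

Now draw a reference order $\pi'\sim\mu$, independently of the selectors, and put $Y_a=Y_a^{\pi'}$. Then $Y_a\sim\bar P_a$. For fixed $\pi$, let $\phi_a(\pi)=\Pr[Y_a^\pi\ne Y_a]$.

Sum (8) over $y$, use $1-e^{-2u-2v}\le2u+2\min\{1,v\}$, and average over $\pi'$ using (4). This gives

$$\phi_a(\pi)\le2\,\mathbb E_{y\sim\bar P_a}\Xi^\pi(y)+4n\eta .$$

By (3),

$$\|\phi_a\|_\mu\le6n\eta. \tag{9}$$

### Step 4: Changing a variable barely affects earlier mean mechanisms

Fix $j$ and $x\in\mathcal X$. Let $A=\{k:k<_\sigma j\}$ and $R_j=\sum_{k\in A}1/p_{kj}$. For $s\in\Sigma_j$, let $a_s=do(X_A=x_A,X_j=s)$. Write $Y_s$, $Y_s^\pi$ and $\phi_s$ for the objects of Step 3 under $a_s$.

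Fix two values $s,s'$. For $k\in A$, put

$$T_k=\mathbb E\,|\bar\ell_k(Y_s)-\bar\ell_k(Y_{s'})| .$$

Both configurations equal $x_A$ on $A$, and every variable outside $A$ follows $k$ in $\sigma$. So the quantity inside the expectation is always at most $o_k$.

Consider an order $\pi$ with $k<_\pi j$. The configurations $Y_s^\pi$ and $Y_{s'}^\pi$ agree on all variables that precede $j$ in $\pi$. Hence $\ell_k^\pi(Y_s^\pi)=\ell_k^\pi(Y_{s'}^\pi)$. Splitting on the event that $Y_s^\pi=Y_s$ and $Y_{s'}^\pi=Y_{s'}$, we obtain for every $\pi$

$$\mathbf 1[k<_\pi j]\,T_k\le\mathbb E\,\xi_k^\pi(Y_s)+\mathbb E\,\xi_k^\pi(Y_{s'})+o_k\big(\phi_s(\pi)+\phi_{s'}(\pi)\big).$$

The number $T_k$ does not depend on $\pi$. Taking $\|\cdot\|_\mu$ and using (3) and (9) gives

$$\sqrt{p_{kj}}\;T_k\le2\eta+12n\eta\,o_k .$$

By Cauchy–Schwarz and (6),

$$\sum_{k\in A}T_k\le\Big(2\eta\sqrt n+\frac{12n\eta}{2\sqrt n}\Big)\sqrt{R_j}=8\eta\sqrt{nR_j}. \tag{10}$$

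### Step 5: Marginalization

Let $w$ be the minimum of $\exp\sum_{k\in A}\bar\ell_k(y)$ over configurations with $y_A=x_A$. On these configurations, define

$$W(y)=w^{-1}\exp\sum_{k\in A}\bar\ell_k(y).$$

By (6), $1\le W\le e^{1/2}<2$. For $y$ consistent with $a_s$, define

$$Q_s(y)=\exp\sum_{k>_\sigma j}\bar\ell_k(y)=\exp\mathbb E_\pi\log P_{a_s}^\pi(y),\qquad m_s=\sum_yW(y)Q_s(y).$$

Jensen's inequality gives $Q_s\le\bar P_{a_s}$. Also, $Q_s(y)\ge P^\pi_{a_s}(y)e^{-\Xi^\pi(y)}$ for each $\pi$. Summing over $y$ and averaging with (4) gives $\sum_yQ_s(y)\ge1-2n\eta$. Together with (2), this shows that

$$m_s\ge\tfrac12,\qquad 0\le\mathbb E\,W(Y_s)-m_s\le4n\eta .$$

The exponential is 2-Lipschitz on $[0,1/2]$, so $|\mathbb E\,W(Y_s)-\mathbb E\,W(Y_{s'})|\le2\sum_{k\in A}T_k$. By (10),

$$|\log m_s-\log m_{s'}|\le2|m_s-m_{s'}|\le8n\eta+32\eta\sqrt{nR_j}. \tag{11}$$

Now we use (1). Summing over the variables that follow $j$ in $\sigma$ gives

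$$P(X_A=x_A,X_j=s)=w\sum_yW(y)\,e^{\bar\ell_j(y)}Q_s(y)=w\,m_s\exp\big(\bar\ell_j(s,x_{-j})+\vartheta_s\big),$$

where $|\vartheta_s|\le o_j$. Normalizing over $s$ gives $f_j^\sigma(s,x_{-j})$. Without the factors $m_se^{\vartheta_s}$, the same normalization gives $h_j(s,x_{-j})$. Since $x$ was arbitrary, (11) implies

$$\|\log f_j^\sigma-\log h_j\|_\infty\le8n\eta+32\eta\sqrt{nR_j}+2o_j .$$

Finally, $\sum_jR_j=R(\sigma)$. Squaring, summing over $j$, and using (2) and (6), we get

$$\sum_j\|\log f_j^\sigma-\log h_j\|_\infty^2\le3(256+1024+20)\gamma=3900\gamma. \qquad\blacksquare$$

## B Proof of Lemma 5.2

We first record a standard bound:

$$\|\log q-\log q'\|_\infty\le r\quad\Longrightarrow\quad D_{KL}(q\|q')\le r^2/2. \tag{12}$$

Indeed, with $L=\log(q/q')$, Hoeffding's lemma gives $0=\log\mathbb E_qe^{-L}\le-\mathbb E_qL+r^2/2$.

Let $r_j=\|\log f_j^\sigma-\log f_j^{\sigma'}\|_\infty$. Fix a default value for each variable. Let $x^{(j)}$ be $x$ with every variable after $j$ in $\sigma$ set to its default, and define $\tilde f_j(x)=f_j^{\sigma'}(x^{(j)})$.

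This is a conditional distribution of $X_j$ given variables that precede $j$ in both orders. So the $\tilde f_j$ define a causal model $\tilde P$ for which both $\sigma$ and $\sigma'$ are topological orders.

Since $f_j^\sigma(x)=f_j^\sigma(x^{(j)})$, the function $\log\tilde f_j$ is within $r_j$ of $\log f_j^\sigma$. It is therefore within $2r_j$ of $\log f_j^{\sigma'}$. For every $a$, the chain rule and (12) give

$$D_{KL}(P_a^\sigma\|\tilde P_a)\le\frac12\sum_jr_j^2,\qquad D_{KL}(P_a^{\sigma'}\|\tilde P_a)\le2\sum_jr_j^2 .$$

Pinsker's inequality and the triangle inequality give $d(\sigma,\sigma')\le\frac32(\sum_jr_j^2)^{1/2}$. $\blacksquare$

## C Proofs of Theorem 5.3, Theorem 5.4 and Corollary 5.5

**Theorem 5.3.** If $\gamma(\sigma)$ and $\gamma(\sigma')$ are both at most $1/40$, then Lemmas 5.1 and 5.2 give

$$d(\sigma,\sigma')^2\le\tfrac94\cdot2\cdot3900\,\big(\gamma(\sigma)+\gamma(\sigma')\big)=17550\,\big(\gamma(\sigma)+\gamma(\sigma')\big).$$

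Otherwise the same bound holds because $d\le1$.

Each ordered pair with $p_{ki}>0$ contributes exactly one to $\mathbb E\,R(\sigma)$. Hence $\mathbb E\,\gamma(\sigma)\le n^3\eta^2=4n^3\iota(\mu)/\alpha$. Taking expectations proves the theorem. $\blacksquare$

**Theorem 5.4.** Given the past, a sample from $a$ lowers the posterior entropy by $I_\mu(a)$ in expectation. While the algorithm runs, this is at least $\lambda\,\mathrm{cost}(a)$. Entropy is nonnegative, so the expected cost of the first $t$ iterations is at most $H(\mu_0)/\lambda$ for every $t$. Monotone convergence gives the cost bound and almost sure termination.

At termination, $\hat\sigma$ and $\sigma^*$ are conditionally independent draws from a posterior with $\iota(\mu)\le\lambda$. Theorem 5.3 gives the accuracy claim. $\blacksquare$

**Corollary 5.5.** Count measurements. For any prior on $\mathcal H_0$, run Algorithm 1 with accuracy $\varepsilon/10$. Abort with an arbitrary output if its cost is about to exceed

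$$N=\frac{1000\,C_0\,n^3\log|\mathcal H_0|}{\alpha\varepsilon^2}.$$

By Markov's inequality, it aborts with probability at most $0.1$. The untruncated algorithm has error above $\varepsilon/3$ with probability at most $0.09$. Thus for every prior, some learner with budget $N$ is $\varepsilon/3$-accurate with probability at least $4/5$.

There are finitely many deterministic learners with budget $N$ and output in $\mathcal H_0$. By von Neumann's minimax theorem, one mixture of them has this guarantee for every $\sigma^*\in\mathcal H_0$.

Run this mixture independently $O(\log(2/\delta))$ times. With probability at least $1-\delta$, more than half of the outputs are $\varepsilon/3$-accurate. Return an output that is within $2\varepsilon/3$ of more than half of the outputs. On this event such an output exists, and any such output is $\varepsilon$-accurate. $\blacksquare$

## D Proof of Theorem 6.1

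**Reduction to unfaithful instances.** Here and in Appendix E, we construct a positive distribution $P$ and orders $\sigma_\theta$ whose mechanisms are strictly greater than $\alpha$. Certain pairs of these orders are at distance strictly greater than $2\varepsilon$. We prove each bound for success probability $3/5$. The only property of correctness that we use is that no output is correct for both members of such a pair.

This suffices for the faithful versions. Each conditional independence is a nontrivial polynomial condition, so there are distributions $P'$ arbitrarily close to $P$ with none. If $P'$ is close enough, both strict inequalities persist. Moreover, for every learner within the stated finite budget, the law of its transcript changes by at most $1/15$ in total variation. A learner that succeeds on $P'$ would therefore succeed with probability $3/5$ on data from $P$.

**Construction.** Let $m=\lfloor n/5\rfloor$ and $\beta=2\alpha\le1/4$. Let $P_0$ be the product distribution of:

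- a uniform context $Z\in\{0,1\}^m$;
- Bernoulli$(\beta)$ variables $U_{i,b}$, for $i\in[m]$ and $b\in\{0,1\}$;
- uniform signs $J_1,K_1,\dots,J_m,K_m$.

Any remaining variables are independent fair coins, placed first in every order.

Let $\chi=J_t$, where $t$ is the first index with $K_t=-1$. Let $\chi=0$ if there is no such index. Define

$$\varphi=\Big(\frac{10}m\sum_iU_{i,Z_i}-9\Big)_+\in[0,1],\qquad P=P_0\cdot(1+\rho\chi\varphi).$$

The parameter $\rho\le\min\{1/4,n^{-1/2}\}$ is chosen below. This is a distribution because $\chi$ has mean zero and is independent of $\varphi$ under $P_0$.

For $\theta\in\{0,1\}^m$, let $\sigma_\theta$ be the order

$$Z;\quad(U_{i,\theta_i})_{i\le m};\quad J_1,K_1,\dots,J_m,K_m;\quad(U_{i,1-\theta_i})_{i\le m}.$$

**Mechanisms.** Let $M_k^-$ be the $P_0$-conditional expectation of $\chi\varphi$ given the predecessors of $k$. Let $M_k$ be the same expectation given $X_k$ as well. Writing $P_{0,k}$ for the marginal of $X_k$ under $P_0$, we have

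$$\frac{f_k^{\sigma_\theta}}{P_{0,k}}=\frac{1+\rho M_k}{1+\rho M_k^-}\ge\frac35 .$$

Thus all mechanisms exceed $\alpha$. Bounding KL divergence by chi-square divergence gives

$$D_{KL}(f_k^{\sigma_\theta}\|P_{0,k})\le2\rho^2\,\mathrm{Var}_{P_0}(M_k\mid\text{predecessors of }k). \tag{13}$$

Let $\varphi_\theta=\mathbb E_{P_0}[\varphi\mid Z,(U_{i,\theta_i})_i]$. Call two strings *far* if their Hamming distance is at least $m/4$.

Suppose that $Z$ and $\theta$ are far, at distance $D$. Then $\varphi>0$ requires at least $0.6D$ of the $D$ selected variables that are averaged out to equal one. Hoeffding's inequality gives $\varphi_\theta\le e^{-2(0.35)^2D}\le e^{-m/20}$.

Hence $\varphi_\theta\le\kappa(Z,\theta)$, where $\kappa=e^{-m/20}$ for far pairs and $\kappa=1$ otherwise. A uniform $\theta$ fails to be far from a fixed $z$ with probability at most $e^{-m/8}$. Therefore

$$\mathbb E_\theta\,\kappa(z,\theta)\le2e^{-m/20}. \tag{14}$$

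The variance in (13) is bounded in each block of the order as follows.

- In the first two blocks it is zero, because $M_k=0$.
- In the third block it is at most $\varphi_\theta^2\le\kappa(Z,\theta)$.
- In the last block it is at most $100\beta/m^2$, because one variable changes $\varphi$ by at most $10/m$.

Let the *null model* be $P_0$ with the empty graph. For an intervention $a$ with $q$ free variables, the chain rule gives

$$D_{KL}(P_a^{\sigma_\theta}\|P_{0,a})\le2q\rho^2\,\mathbb E_{P_a^{\sigma_\theta}}\kappa(Z,\theta)+\frac{200\,q\beta\rho^2}{m^2}. \tag{15}$$

**Separation.** Let $\theta$ and $\theta'$ be far. Intervene to set $Z=\theta$, all $U_{i,b}=1$ and all $K_t=1$. For the variable $J_t$ under $\sigma_{\theta'}$, we then have $M^-=0$ and $M=\varphi_{\theta'}J_t/2$.

So the $J_t$ are independent, and each equals one with probability $\frac12+\frac\rho4\varphi_{\theta'}$. For large $m$, this is at most $\frac12+\frac\rho8$. Under $\sigma_\theta$, the same probability is $\frac12+\frac\rho4$.

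Let $b=\lceil m/2\rceil$. The derivative of $\Pr[\mathrm{Bin}(m,p)\ge b]$ in $p$ is $m\Pr[\mathrm{Bin}(m-1,p)=b-1]$. By Stirling's formula, it is at least $c_1\sqrt m$ when $|p-\frac12|\le1/(4\sqrt m)$, for an absolute constant $c_1>0$. Hence

$$d(\sigma_\theta,\sigma_{\theta'})\ge c_1\rho\sqrt m/8 .$$

Choose $\rho=24\varepsilon/(c_1\sqrt m)$, which is admissible for small $\varepsilon$. Far pairs are then at distance at least $3\varepsilon$. It follows that any output is correct for at most an $e^{-m/8}$ fraction of the values of $\theta$.

**Change of measure.** Consider a successful learner with a budget of $N$ measurements, and include its random seed in the transcript. We show that $N=\Omega(m^3/(\beta\rho^2))$, so we may assume $N\le m^3/(\beta\rho^2)$.

Let sample $t$ have $q_t$ free variables and context $Z^t$. For each $\theta$, stop the transcript as soon as

$$\sum_t q_t\rho^2\kappa(Z^t,\theta)>1 .$$

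Let $E_\theta$ be the event that this happens or that the output is correct for $\theta$. This event is determined by the stopped transcript. Under $\sigma_\theta$, its probability is at least $3/5$.

The stopped sum is at most $1+n\rho^2\le2$. By (15) and the chain rule, the KL divergence between the laws of the stopped transcript under $\sigma_\theta$ and under the null model is at most

$$4+\frac{200\beta\rho^2N}{m^2}. \tag{16}$$

Under the null model, the full transcript does not depend on $\theta$. For small enough $c$, we have $\beta\ge e^{-m/100}$. Markov's inequality and (14) then give, for large $m$,

$$\mathbb E_\theta\Pr\nolimits_{\mathrm{null}}[E_\theta]\le2N\rho^2e^{-m/20}+e^{-m/8}\le2m^3e^{-m/25}+e^{-m/8}\le e^{-m/30}.$$

Fix a $\theta$ with $\Pr_{\mathrm{null}}[E_\theta]\le e^{-m/30}$. By data processing, the divergence is at least $\frac35\cdot\frac m{30}-\log2$. Comparing with (16) gives

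$$N=\Omega\Big(\frac{m^3}{\beta\rho^2}\Big)=\Omega\Big(\frac{n^4}{\alpha\varepsilon^2}\Big).$$

A sample contains at most $n$ measurements, which gives the sample bound. $\blacksquare$

## E Proof of Theorem 6.2

We embed the common-prefix query problem known as LeadingOnes (see Droste et al., 2006). Take $Z\in\{0,1\}^m$, signs $U_{i,b}$ for $i\in[m]$ and $b\in\{0,1\}$, and one further sign $Y$. Define

$$P=2^{-n}\Big(1+\frac12\,Y\prod_iU_{i,Z_i}\Big).$$

For $\theta\in\{0,1\}^m$, let $\sigma_\theta$ be the order

$$Z;\quad U_{1,\theta_1},\dots,U_{m,\theta_m};\quad Y;\quad U_{m,1-\theta_m},\dots,U_{1,1-\theta_1}.$$

Given $Z=z$, the last variable of $\{Y,U_{1,z_1},\dots,U_{m,z_m}\}$ in this order equals the product of the others with probability $3/4$. Every other mechanism is a fair coin. In particular, all mechanisms are at least $1/4>\alpha$.

Let $L=L(z,\theta)$ be the length of the longest common prefix of $z$ and $\theta$. The distinguished last variable is $U_{L+1,z_{L+1}}$ if $L<m$, and it is $Y$ if $L=m$. A sample under any intervention can therefore be generated in two stages. First draw the free bits of $Z$, independently of $\theta$. Then generate the other variables using only $L(Z,\theta)$ and fresh randomness.

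For $\theta\ne\theta'$, intervene to set $Z=\theta$ and all $U_{i,b}=1$. Then $\Pr[Y=1]$ is $3/4$ under $\sigma_\theta$ and $1/2$ under $\sigma_{\theta'}$. Thus $d(\sigma_\theta,\sigma_{\theta'})\ge1/4>2\varepsilon$, and no output is correct for two values of $\theta$.

**Part 1.** Fix the randomness of the learner and of the sampling. Given the earlier batches, the contexts in the next batch are then fixed. There are at most $N$ of them, where $N$ is the sample budget.

Specify a context in the batch with the largest prefix length, together with that length $L$. If $L=m$, this determines $\theta$. Otherwise it determines the first $L+1$ bits of $\theta$, and every context in the batch disagrees with $\theta$ within these bits. In both cases, all the prefix lengths are determined.

Each batch therefore has at most $N(m+1)$ possible outcomes as $\theta$ varies. So the learner is correct for at most $(N(m+1))^r$ values of $\theta$. Averaging over the randomness gives

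$$(N(m+1))^r\ge\tfrac35\,2^m\ge2^{m-1}.$$

**Part 2.** Take $\theta$ and $\theta'$ that differ only in the last bit. Their transcripts can be coupled to agree until some context matches $\theta$ in its first $m-1$ bits. When at most $k$ variables are set, each sample does so with probability at most $2^{k+1-m}$.

Success with probability $3/5$ under both orders requires the two transcripts to be at total variation distance at least $1/5$. Hence $N\,2^{k+1-m}\ge1/5$. $\blacksquare$

## F Proof of Corollary 7.1

Let $\mathcal H_0$ contain one topological order for each DAG in $[\mathcal D^*]$ whose mechanisms are at least $\alpha$. Chickering (1995) proved that if $\mathcal D\ne\mathcal D^*$ is Markov equivalent to $\mathcal D^*$, then some covered edge $u\to v$ of $\mathcal D^*$ is reversed in $\mathcal D$.

The mechanism of $v$ in $\mathcal D$ does not depend on $x_u$. In $\mathcal D^*$, it changes by at least $\Delta$ between two configurations that differ only at $u$. Intervening on all variables except $v$, at one of these two configurations, shows that $d(\mathcal D,\mathcal D^*)\ge\Delta/2$. Corollary 5.5 with $\varepsilon=\Delta/3$ therefore returns $\mathcal D^*$.

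For the converse, reverse a covered edge $u\to v$ of strength $\Delta$. This gives an equivalent DAG $\mathcal D'$ (Chickering, 1995). Only the mechanisms of $u$ and $v$ change, and their product is preserved: $f_uf_v=f'_uf'_v$.

The new mechanism $f'_v$ is an average of $f_v$ over $x_u$. Hence $f'_v\ge\alpha$ and $|f_v-f_v'|\le\Delta$, so $|\log(f_v/f_v')|\le\Delta/\alpha$.

Under any intervention, the log-likelihood ratio of the two models is either zero or $\pm\log(f_v/f'_v)$. By (12), each sample contributes KL divergence at most $\Delta^2/(2\alpha^2)$. By the chain rule and Pinsker's inequality, distinguishing the models with probability $2/3$ takes $\Omega(\alpha^2/\Delta^2)$ samples. $\blacksquare$

## G Discussion on Computational Complexity

Algorithm 1 need not list the $n!$ orders. Suppose that the prior is proportional to $\prod_kw_k(\{i:i<_\pi k\})$ for nonnegative weights $w_k$. The uniform prior on $\mathcal H$ has this form, and each Bayesian update preserves it.

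Sums over orders can then be computed by the recursion of Koivisto and Sood (2004):

$$F(\emptyset)=1,\qquad F(T)=\sum_{k\in T}F(T\setminus\{k\})\,w_k(T\setminus\{k\}).$$

This takes $O(n2^n)$ arithmetic operations. Backtracking through the recursion samples exactly from the posterior.

For each intervention $a$ and outcome $y$, one recursion computes $\bar P_a(y)$. At most $n$ more compute $\mathbb E_\pi[P_a^\pi(y)\log P_a^\pi(y)]$, since the logarithm is a sum over free variables. There are at most $2^n|\mathcal X|$ pairs $(a,y)$. One iteration therefore takes $O(n^24^n|\mathcal X|)=O(n^2|\mathcal X|^3)$ operations, which is polynomial in the size of the input table.
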